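# Stability of Flat Spectra near Non-GHZ Edges of the Quantum Entropy Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Majenz showed that, with simple exceptions, a quantum state whose entropy vector lies on an edge of the quantum entropy cone has flat marginal spectra. He asked whether this extends to entropy vectors that are only close to such a ray. We prove that it does, for every number of parties and every edge that is not of GHZ type, with constants independent of the Hilbert space dimension.

Suppose the entropy vector is within $\varepsilon\le1/2$ of such an edge and its largest entry is $t$. Then every one-party marginal is within infidelity $O(\varepsilon)$ of a flat state, and every marginal is within infidelity $O(\varepsilon(t+\log\frac1\varepsilon))$ of one. For bounded $t$ and sufficiently small $\varepsilon$, the bound $O(\varepsilon)$ holds for all marginals, and the state is close to one whose entropy vector lies exactly on the edge. The linear rate is optimal whenever the edge contains a nonzero entropy vector. On such an edge, approximating a point that is not an entropy vector to precision $\varepsilon$ takes dimension $\exp\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. We also give versions for certain higher-dimensional faces and for the classical cone.

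# 1 Introduction

## 1.1 Motivation

The entropies of the marginals of a multipartite quantum state form its entropy vector, and the closure of the set of these vectors is a convex cone [2]. Little is known about the states on its boundary. The closest earlier result is Theorem 4.3 of Majenz's thesis [1]. It concerns states on an isolated extremal ray, or more generally on an edge. Unless the ray comes from fewer parties or has all its entropies equal, each marginal of such a state is *flat*, that is, proportional to a projector.

That theorem needs an entropy vector exactly on the ray. The cone, however, is defined by a closure. Christandl, Durhuus and Wolff [3] showed that already for three parties an edge contains a segment on which there is no entropy vector. Such points are reached only by sequences of states of unbounded dimension, so compactness in a fixed dimension says nothing about them. Whether the flatness theorem extends to states near a ray is the second open question in [1, Chapter 7].

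For classical distributions, exact uniformity results appear in [4], [5] and [1, Theorem 4.10]. Stability has been studied for particular inequalities, for instance in [6, 7, 8]. Here the inequalities that define the edge may be unknown, so the argument can use only the fact that they are valid.

## 1.2 Goals and Results

Let $f(\rho)$ be the infidelity between $\rho$ and the nearest flat state. Throughout this list, $R$ is an edge of the quantum cone that is not spanned by the entropy vector of a GHZ state on some of the parties. Bell pairs count as GHZ states. This exception is necessary, and the precise definitions are in Section 2.

**Stability.** Suppose that the entropy vector of a state is within $\varepsilon\le 1/2$ of $R$ and has largest entry $t$.

- Theorem 3.8 gives $f\le C\varepsilon$ for the one-party marginals, and $f\le C\varepsilon(t+\log\frac1\varepsilon)$ for all marginals. The constant depends only on $R$. The limit $\varepsilon\to0$ recovers [1, Theorem 4.3].
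- If $t\le T$ and $\varepsilon\le\varepsilon_0(R,T)$, the same theorem gives $f\le C\varepsilon$ for all marginals. It also gives a single nearby state that lies on $R$ and has all marginals exactly flat.
- Proposition 4.1 shows that the linear rate cannot be improved if $R$ contains a nonzero entropy vector.

**Beyond edges.**

- Theorem 3.7 proves the flatness bounds for any family of inequalities whose saturation fixes the ratios of the one-party entropies and excludes the corresponding GHZ vector. They apply to each marginal whose entropy ratio is also fixed. The face defined by the family need not be a ray.

**Cost of the closure.**

- Corollary 4.2 shows that approximating a point of $R$ that is not an entropy vector needs logarithmic dimension $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$. If $R$ contains a nonzero entropy vector, Pippenger's dilution construction [2] attains this order.

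**Classical case.**

- Theorem 3.9 gives $f\le C\varepsilon$ for all marginals, with no restriction on $t$ or $\varepsilon$. It applies to every edge of the Shannon entropy cone except those generated by one shared random variable.

## 1.3 Overview

Section 2 fixes the background. Section 3.1 proves the quantum results in three steps. First, local filters show that the one-party spectra are concentrated. Next, we cut off their tails while staying within $O(\varepsilon)$ of the edge. Only commuting one-party projectors are used here; overlapping marginals cannot in general be smoothed simultaneously [10]. Finally, we apply a quantitative form of the differentiation argument of [1] to the truncated state. Section 3.2 treats the classical cone, and Section 4 contains the optimality statements.

## 1.4 Conventions

- Hilbert spaces are finite-dimensional, alphabets are finite and logarithms are natural.
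- $h_2$ is the binary entropy and $D(\cdot\|\cdot)$ is the relative entropy.
- Entropy space carries the maximum norm, and functionals carry the dual norm.
- $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$, where $C$ depends only on the edge or family of inequalities under consideration. "Small $\varepsilon$" refers to a threshold with the same dependence.
- $L=\log(1/\varepsilon)$ and $\omega(z)=\min\{z^2,|z|\}$.

# 2 Background

## 2.1 The Quantum Entropy Cone

We purify an $n$-party state $\rho$ to a unit vector $\psi\in\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_N$, where $N=n+1$. Its marginal on $J\subset[N]$ is $\psi_J$. In particular, $\rho$ has the same nonzero spectrum as the one-party marginal $\psi_N$. The entropy vector $s(\psi)=(S(\psi_J))_J$ lies in
$$V=\{x\in\mathbb R^{2^{[N]}}: x_\emptyset=0,\ x_J=x_{J^c}\}.$$
The set of entropy vectors is $\Gamma_n$. Its closure $\overline\Gamma_n$ is a convex cone [2], and the dual cone $\Gamma_n^*$ consists of the valid linear entropy inequalities.

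We use data processing, the Holevo bound, and the mixing bound
$$0\le S((1-q)\rho+q\sigma)-(1-q)S(\rho)-qS(\sigma)\le h_2(q).\tag{2.1}$$
All three can be found in [16].

## 2.2 Edges and Rigid Families

**Definition 2.1 (Edge).** A ray $R=\mathbb R_{\ge0}v$ of a closed convex cone is an *edge* if the elements of the dual cone that vanish at $v$ have common kernel $\mathbb Rv$.

This is the dual form of the notion in [1]. It includes every isolated extremal ray, meaning one near which the cone is polyhedral. Indeed, if $w$ is annihilated by all constraints active at $v$, then $v\pm\delta w$ lie in the cone for small $\delta$, and extremality gives $w\in\mathbb Rv$.

For $Q\subset[N]$ with $|Q|\ge2$, put $\gamma^Q_J=1$ if both $J$ and $J^c$ meet $Q$, and $\gamma^Q_J=0$ otherwise. A ray is of *GHZ type* if it is spanned by some $\gamma^Q$. The state $\sum_a\sqrt{p_a}\,|a\rangle^{\otimes Q}$, extended by product states, has entropy vector $H(p)\gamma^Q$ for every $p$. So there can be no flatness theorem on these rays.

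For nonzero $v\in\overline\Gamma_n$, let $P=\{i:v_i>0\}$. Subadditivity and purity give $|P|\ge2$. Fix a reference party $A\in P$ and put $\lambda_J=v_J/v_A$.

**Definition 2.2 (Rigid family).** Let $c_1,\dots,c_M\in\Gamma_n^*$ vanish at $v$, normalized so that $\sum_j\|c_j\|\le1$. Let $Z$ be their common kernel and $\ell=\sum_jc_j$. A set $J$ is *pinned* if $x_J=\lambda_Jx_A$ for all $x\in Z$. The family is *rigid* if every singleton is pinned and $\gamma^P\notin Z$.

For a rigid family we have $\ell(\gamma^P)>0$, and any party in $P$ can serve as the reference. A functional that vanishes on $Z$ is a linear combination of the $c_j$. Therefore
$$|x_J-\lambda_Jx_A|\lesssim\ell(x)\qquad(x\in\overline\Gamma_n,\ J\text{ pinned}).\tag{2.2}$$
An edge $R$ that is not of GHZ type has a rigid family with $Z=\mathbb Rv$. For this family every $J$ is pinned, and $\ell(x)\le\operatorname{dist}(x,R)$.

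**Examples.** Let $N\ge4$ be even and $v_J=\min\{|J|,N-|J|\}$. Up to scale, this is the entropy vector of the uniform superposition over a linear MDS code of length $N$ and dimension $N/2$. The inequalities $x_J\le\sum_{i\in J}x_i$ for $|J|\le N/2$ show that $v$ spans an edge.

For $N=6$, keep only the inequalities belonging to the two sides of nine of the ten $3|3$ bipartitions. Comparing triples that differ in one element shows that the family is still rigid. Its face is larger than a ray: it also contains the entropy vector of the code state defined by six points of a finite projective plane with exactly one collinear triple, placed on the omitted bipartition.

## 2.3 Flatness

For a state $\rho$ with eigenvalues $p_1\ge p_2\ge\dots$, define
$$f(\rho)=1-\max_r\frac1r\Big(\sum_{a\le r}\sqrt{p_a}\Big)^2.$$
This is the infidelity to the nearest flat state. By von Neumann's trace inequality, $\sqrt{f(\psi_J)}$ is the distance from $\psi$ to the set of multiples of unit vectors with flat $J$-marginal. Hence
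$$\big|\sqrt{f(\psi_J)}-\sqrt{f(\varphi_J)}\big|\le\|\psi-\varphi\|.\tag{2.3}$$

We write $K_J=-\log\psi_J$, defined to be zero on the kernel. The Schmidt decomposition gives $K_J\psi=K_{J^c}\psi$. We also regard $K_J$ as a random variable, obtained by measuring it in $\psi$. For disjoint sets these observables commute and have a joint distribution.

**Lemma 2.3.** *For every real $m$,*
$$f(\psi_J)\le\mathbb E\min\{(K_J-m)^2,1\}.$$

*Proof.* Replace the Schmidt coefficient $\sqrt{p_a}$ by $e^{-m/2}$ if $|-\log p_a-m|\le1$, and by zero otherwise. The result is a multiple of a vector with flat marginal. Since $|e^{z/2}-1|\le|z|$ for $|z|\le1$, its squared distance from $\psi$ is at most the right-hand side. ∎

# 3 Local Geometry near Edges

## 3.1 Quantum

Fix a rigid family. Let $\psi$ satisfy $\ell(s(\psi))\le\varepsilon$ with $\varepsilon>0$, and put $t=\|s(\psi)\|$.

### Local filters

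Take a Schmidt decomposition $\psi=\sum_a\sqrt{p_a}\,e_a\otimes\zeta_a$ across $A|A^c$, with all $p_a>0$. For another distribution $p'$ on the same labels, put
$$\psi[p']=\sum_a\sqrt{p'_a}\,e_a\otimes\zeta_a.$$
For $J\not\ni A$, the marginal $\psi[p']_J=\sum_ap'_a(\zeta_a)_J$ is linear in $p'$. Define $k(a)\in V$ by
$$k_J(a)=\operatorname{tr}\big((\zeta_a)_JK_J\big)\qquad(J\not\ni A).$$
Then $\mathbb E_pk=s(\psi)$ and $k_A(a)=-\log p_a$.

The first lemma uses the Gibbs variational principle, in the way familiar from the duality between entropy inequalities and integral inequalities [15].

**Lemma 3.1.** *For every $p'$,*
$$\|s(\psi[p'])-\mathbb E_{p'}k\|\le D(p'\|p).\tag{3.1}$$
*For each fixed functional $c$ that vanishes on $Z$, we have $\mathbb E_p\,\omega(c(k))\lesssim\varepsilon$.*

*Proof.* For $J\not\ni A$,
$$\mathbb E_{p'}k_J-S(\psi[p']_J)=D(\psi[p']_J\|\psi_J).$$
By data processing this lies between $0$ and $D(p'\|p)$, which proves (3.1). It follows that
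$$0\le c_j(s(\psi[p']))\le\mathbb E_{p'}c_j(k)+D(p'\|p).$$
Choose $p'_a\propto p_ae^{-c_j(k(a))}$. The right-hand side becomes $-\log\mathbb E_pe^{-c_j(k)}$, so $\mathbb E_pe^{-c_j(k)}\le1$. Since $\omega(z)\le3(z+e^{-z}-1)$ for all real $z$,
$$\mathbb E_p\,\omega(c_j(k))\le3c_j(s(\psi))\le3\varepsilon.$$
The bound passes to linear combinations of the $c_j$, because $\omega(y+z)\le4\omega(y)+4\omega(z)$ and $\omega(\mu z)\le\max\{1,\mu^2\}\omega(z)$. ∎

Now measure every party in an eigenbasis of its marginal, and set
$$X=K_A/v_A,\qquad Y_B=K_B/v_B\quad(B\in P\setminus\{A\}).$$
Information about $X$ that is shared by all parties in $P$ splits off a GHZ summand from the entropy vector. Rigidity forces this summand to be small.

**Lemma 3.2.** *Let $W$ be a bit obtained from $X$ through any classical channel. Then*
$$I(W:X)\lesssim\varepsilon+\max_BI(W:X|Y_B).$$

*Proof.* Let $p^w$ be the distribution of the label $a$ given $W=w$, and put
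$$\chi=s(\psi)-\sum_w\mathbb P(W=w)\,s(\psi[p^w]).$$
Since $\ell$ is valid, $\ell(\chi)\le\varepsilon$. For $J\not\ni A$, the coordinate $\chi_J$ is the Holevo quantity of the ensemble of states $\psi[p^w]_J$.

If $J\cap P=\emptyset$, then $0\le\chi_J\le S(\psi_J)\lesssim\varepsilon$ by subadditivity and (2.2). If $B\in J\cap P$, the Holevo bound and data processing give
$$I(W:Y_B)\le\chi_J\le I(W:a)=I(W:X).$$
The two ends differ by $I(W:X|Y_B)$, because $W-X-Y_B$ is a Markov chain. Thus
$$\|\chi-I(W:X)\gamma^P\|\lesssim\varepsilon+\max_BI(W:X|Y_B).$$
Apply $\ell$ and use $\ell(\gamma^P)>0$. ∎

We can now control the one-party spectra. The proof quantifies the standard fact that $\mathbb E[X|Y]=Y$ and $\mathbb E[Y|X]=X$ together imply $X=Y$.

**Proposition 3.3.** *Let $\varepsilon$ be small. For every party $i$ there is $m_i$ with $|m_i|\lesssim1+t$ such that the following hold.*

1. $\mathbb E\min\{(K_i-m_i)^2,1\}\lesssim\varepsilon$.
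2. $\mathbb P(K_i>m_i+L/2)\lesssim\varepsilon/L$.
3. *If $L$ exceeds a sufficiently large constant times $1+t$, then with probability one either $|K_i-m_i|\le1$ or $K_i>m_i+L/2$.*

*Proof.* If $i\notin P$, then $K_i\ge0$ and $\mathbb EK_i\lesssim\varepsilon$. Parts 1 and 2 then hold with $m_i=0$. For the other parties it suffices to treat $i=A$.

*Part 1.* Let $g(x)$ be $x-m$ clipped to the interval $[-1,1]$. By continuity we can choose $m$ with $\mathbb Eg(X)=0$. For $Y=Y_B$, put
$$U=\mathbb Eg(X)^2,\qquad E_B=\mathbb E\big[(g(X)-g(Y))(X-Y)\big].$$
Since $g$ is nondecreasing and 1-Lipschitz,
$$\mathbb E(g(X)-g(Y))^2\le E_B,\qquad\mathbb Eg(Y)^2\le2U+2E_B.\tag{3.2}$$

Let $a,b$ be the measurement outcomes at $A,B$. Define $\alpha=X-\mathbb E[Y|a]$ and $\beta=Y-\mathbb E[X|b]$. Then $\alpha=k_A(a)/v_A-k_B(a)/v_B$, so Lemma 3.1 gives $\mathbb E\omega(\alpha)\lesssim\varepsilon$. The same lemma with reference party $B$ gives $\mathbb E\omega(\beta)\lesssim\varepsilon$. Moreover,
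$$E_B=\mathbb E[g(X)\alpha]+\mathbb E[g(Y)\beta].$$
For $|y|\le1$ and $0<\eta\le1/4$ we have $|yz|\le\eta y^2+\omega(z)/\eta$. Together with (3.2), this gives $E_B\le\eta(3U+2E_B)+O(\varepsilon/\eta)$, and so
$$E_B\le6\eta U+O(\varepsilon/\eta).\tag{3.3}$$

Let $W$ be a bit with $\mathbb P(W=1|X)=w(X)$, where $w=\frac12+\frac g4$. This bit is unbiased. Pinsker's inequality and the $\chi^2$ bound on relative entropy give
$$\begin{aligned}I(W:X)&\ge U/8,\\ I(W:X|Y)&\le\mathbb E\,D\big(\mathrm{Ber}(w(X))\,\|\,\mathrm{Ber}(w(Y))\big)\le\tfrac13\mathbb E(g(X)-g(Y))^2.\end{aligned}\tag{3.4}$$
Lemma 3.2 and (3.3) now yield $U\lesssim\eta U+\varepsilon/\eta$. Taking $\eta$ to be a small enough constant, we obtain
$$U\lesssim\varepsilon,\qquad E_B\lesssim\varepsilon,\qquad\mathbb Eg(Y_B)^2\lesssim\varepsilon.\tag{3.5}$$
This proves part 1 with $m_A=v_Am$. For small $\varepsilon$, the event $|X-m|<1$ has probability at least $1/2$. Since $X\ge0$ and $\mathbb EX\le t/v_A$, it follows that $|m_A|\lesssim1+t$.

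*Part 2.* We may assume $L/(2v_A)\ge1$. This time take
$$W=\mathbf 1\{X>m+L/(2v_A)\},\qquad W'=\mathbf 1\{Y_B>m+\tfrac12\},\qquad q=\mathbb P(W=1).$$
By (3.5), both $q$ and $\mathbb P(W'=1)$ are $O(\varepsilon)$. On the event $\{W=1,W'=0\}$, the nonnegative integrand of $E_B$ is at least $L/(8v_A)$. This event therefore has probability $O(\varepsilon/L)$. Writing $W=W(1-W')+WW'$, we get
$$H(W|Y_B)\le H(W|W')\le h_2\big(O(\varepsilon/L)\big)+\mathbb P(W'=1)\log2\lesssim\varepsilon.$$
As $W$ is a function of $X$, Lemma 3.2 gives $h_2(q)\lesssim\varepsilon$. For small $\varepsilon$ we have $\log(1/q)\ge L/2$, and hence $q\lesssim\varepsilon/L$.

*Part 3.* By part 1, an eigenvalue with $|K_i-m_i|>1$ is itself $O(\varepsilon)$. For this eigenvalue, $K_i\ge L-O(1)>m_i+L/2$. ∎

### Truncation

The factor $1/L$ in part 2 makes the entropy of the tail event $O(\varepsilon)$. This is what allows us to remove the tails without moving away from the face.

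Let $\Pi_i$ project onto the eigenvectors of $\psi_i$ with eigenvalue at least $e^{-m_i-L/2}$. Let $\varphi$ be the normalization of $(\Pi_1\otimes\dots\otimes\Pi_N)\psi$. We regard $\varphi$ as a vector in the tensor product of the ranges of the $\Pi_i$, and call the dimension of this space $d$.

**Lemma 3.4.** *For small $\varepsilon$,*
$$\log d\lesssim t+L,\qquad\|\psi-\varphi\|^2\lesssim\varepsilon/L,\qquad\ell(s(\varphi))\lesssim\varepsilon,\qquad\|s(\varphi)\|\le2t,$$
*and*
$$\|s(\psi)-s(\varphi)\|\lesssim\varepsilon+\frac\varepsilon L\log\dim\mathcal H.\tag{3.6}$$

*Proof.* The first bound follows from $\operatorname{rank}\Pi_i\le e^{m_i+L/2}$. The projectors commute. By Proposition 3.3 and the union bound, they all succeed with probability $1-O(\varepsilon/L)\ge1/2$. This gives the second bound.

Apply the projectors one at a time, obtaining unit vectors $\psi=\psi^0,\psi^1,\dots,\psi^N=\varphi$. The conditional failure probability $q_i$ at step $i$ is at most twice the unconditional one. So $q_i\lesssim\varepsilon/L$ and $h_2(q_i)\lesssim\varepsilon$.

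Let $\xi^i$ be the normalized state after failure at step $i$, chosen arbitrarily if $q_i=0$. For $J\not\ni i$,
$$\psi^{i-1}_J=(1-q_i)\psi^i_J+q_i\xi^i_J.$$
Every bipartition has a side not containing $i$. Thus (2.1) gives
$$s(\psi^{i-1})=(1-q_i)s(\psi^i)+q_is(\xi^i)+\chi^i,\qquad0\le\chi^i_J\le h_2(q_i).$$
Apply $\ell$ and drop the nonnegative term $q_i\ell(s(\xi^i))$. After $N$ steps this gives $\ell(s(\varphi))\lesssim\varepsilon$. Taking coordinates gives $\|s(\varphi)\|\le t/\prod_i(1-q_i)\le2t$. Finally, step $i$ changes the entropy vector by at most $q_i\log\dim\mathcal H+h_2(q_i)$, which proves (3.6). ∎

### The differential of the entropy function

For a unit vector $\xi$, put $G_J(\xi)=-(\log\xi_J)\xi$. Since $G_J=G_{J^c}$, this extends linearly to a vector $G_c(\xi)$ for each functional $c$ on $V$. It satisfies $\langle\xi,G_c(\xi)\rangle=c(s(\xi))$.

**Lemma 3.5.** *Along a $C^1$ curve of unit vectors, $S(\xi_J)$ is $C^1$ with derivative $2\operatorname{Re}\langle G_J(\xi),\dot\xi\rangle$. If $\xi,\xi'$ are unit vectors in a space of dimension $d$ and $0<\kappa=\|\xi-\xi'\|\le1$, then*
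$$\|G_J(\xi)-G_J(\xi')\|\le5\kappa\log(ed/\kappa).$$

*Proof.* Write $\xi$ as a matrix $\mathsf M$ across $J|J^c$, and put
$$\mathsf H=\begin{pmatrix}0&\mathsf M\\\mathsf M^*&0\end{pmatrix}.$$
This Hermitian matrix has size at most $2d$ and spectrum in $[-1,1]$. For $u(x)=-x\log x^2$, the matrix $u(\mathsf H)$ is the same dilation of $G_J(\xi)$.

We have $S(\xi_J)=\frac12\operatorname{tr}F(\mathsf H)$, where $F(x)=-x^2\log x^2$ is $C^1$ with $F'(x)=2u(x)-2x$. The derivative of $S(\xi_J)$ is therefore $2\operatorname{Re}\langle G_J(\xi)-\xi,\dot\xi\rangle$. On the unit sphere, $\operatorname{Re}\langle\xi,\dot\xi\rangle=0$.

For $0<\delta\le1$, put $u_\delta(x)=-x\log(x^2+\delta^2)$. On $[-1,1]$,
$$|u-u_\delta|\le\delta,\qquad|u_\delta'|\le3+2\log(1/\delta),$$
where the first bound uses $\log(1+y^2)\le y$ for $y\ge0$. A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Hilbert–Schmidt norm. This follows by taking matrix elements between eigenvectors of the two matrices. Hence
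$$\sqrt2\,\|G_J(\xi)-G_J(\xi')\|\le\big(3+2\log(1/\delta)\big)\sqrt2\,\kappa+2\delta\sqrt{2d}.$$
Take $\delta=\kappa/\sqrt d$. ∎

A nonnegative function with a regular derivative has a small gradient wherever it is small, as in Glaeser's inequality [14]. This gives the following approximate equality condition for any valid inequality. For exact saturation of strong subadditivity, compare [9].

**Lemma 3.6.** *Let $c\in\Gamma_n^*$, and let $\xi$ be a unit vector in dimension $d$ with $c(s(\xi))\le\varepsilon\le1/2$. Then*
$$\|G_c(\xi)\|^2\le C_c\,\varepsilon\log(ed/\varepsilon),$$
*where $C_c$ depends only on $c$.*

*Proof.* Write $G_c(\xi)=c(s(\xi))\xi-\sigma\xi^\perp$, where $\sigma\ge0$ and $\xi^\perp$ is a unit vector orthogonal to $\xi$. If $\sigma=0$ the claim is immediate. Otherwise put $\xi_\vartheta=\cos\vartheta\,\xi+\sin\vartheta\,\xi^\perp$. For $0<\vartheta\le1$, Lemma 3.5 gives
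$$\frac{d}{d\vartheta}c(s(\xi_\vartheta))\le-2\sigma\cos\vartheta+C\vartheta\log(ed/\vartheta).$$
Integrating and using the validity of $c$, we find
$$0\le\varepsilon-2\sigma\sin\vartheta+C\vartheta^2\log(ed/\vartheta).$$
Put $\Lambda=\log(ed/\varepsilon)$ and $\vartheta=\sqrt{\varepsilon/\Lambda}$. Then $\log(ed/\vartheta)\le2\Lambda$, so $\sigma\le C'\sqrt{\varepsilon\Lambda}$. Finally, $\|G_c(\xi)\|^2\le\varepsilon^2+\sigma^2$. ∎

### The stability theorems

**Theorem 3.7.** *For every rigid family there is a constant $C$ with the following property. Let $\psi$ be a pure state of any dimension with $\ell(s(\psi))\le\varepsilon$, where $0<\varepsilon\le1/2$, and let $t=\|s(\psi)\|$.*

- **(a)** *$f(\psi_i)\le C\varepsilon$ for every party $i$.*
- **(b)** *$f(\psi_J)\le C\varepsilon\,(t+\log\frac1\varepsilon)$ for every pinned $J$.*
- **(c)** *For every $T$ there is $\varepsilon_0>0$, depending only on $T$ and the family, such that $f(\psi_J)\le C\varepsilon$ for every pinned $J$ whenever $t\le T$ and $\varepsilon\le\varepsilon_0$.*

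*Proof.* Since $f\le1$, we may assume that $\varepsilon$ is small. Part (a) follows from Proposition 3.3 and Lemma 2.3.

For the rest of the proof, $K_J$ refers to the truncated state $\varphi$. By Lemma 3.4, the earlier results apply to $\varphi$ with $\varepsilon$ replaced by a constant multiple. Let $m$ be the centre that Proposition 3.3 assigns to party $A$ in $\varphi$. Let $J$ be pinned. Passing to the complement if necessary, assume $A\notin J$.

*(b)* The functional $x_J-\lambda_Jx_A$ is a linear combination of the $c_j$. Applying Lemma 3.6 to each $c_j$ gives
$$\mathbb E(K_J-\lambda_JK_A)^2=\|(K_J-\lambda_JK_A)\varphi\|^2\lesssim\varepsilon(t+L).\tag{3.7}$$
Combining this with part 1 of Proposition 3.3, we get
$$\mathbb E\min\{(K_J-\lambda_Jm)^2,1\}\lesssim\varepsilon(t+L).\tag{3.8}$$
Lemma 2.3 bounds $f(\varphi_J)$, and (2.3) transfers the bound to $\psi_J$.

*(c)* We remove the logarithmic factor by using that ranks are integers. Take $\varepsilon_0$ so small that $L$ exceeds a large constant times $1+T$. The right-hand sides of (3.7) and (3.8) are then $O(\varepsilon L)$.

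Call an eigenvalue of $\varphi_J$ a *bulk* eigenvalue if $|K_J-\lambda_Jm|\le1$. Let $r_J$ be their number, and let $\tau_J$ be the total weight of the remaining eigenvalues. By (3.8), $\tau_J\lesssim\varepsilon L$. In particular,
$$1\le r_J\le e^{\lambda_Jm+1}\le e^{O(1+T)},\tag{3.9}$$
and outside the bulk $K_J\ge-\log\tau_J\ge3L/4$.

If $K_J$ is outside the bulk and $|K_A-m|\le1$, then $|K_J-\lambda_JK_A|\ge L/2$. By (3.7) this has probability $O(\varepsilon/L)$. By parts 2 and 3 of Proposition 3.3, the event $|K_A-m|>1$ also has probability $O(\varepsilon/L)$. Thus
$$\tau_J\lesssim\varepsilon/L.$$

Let $\hat p$ be the normalized bulk spectrum, and let $b_J=\log r_J-H(\hat p)$ be its relative entropy to the uniform distribution. Since $h_2(\tau_J)+\tau_J\log d\lesssim\varepsilon$,
$$S(\varphi_J)=\log r_J-b_J+O(\varepsilon).\tag{3.10}$$
On the bulk, put $z=K_J-\lambda_Jm$. The uniform distribution is proportional to $\hat p\,e^z$, and $|z|\le1$. Therefore
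$$b_J=\log\mathbb E_{\hat p}e^z-\mathbb E_{\hat p}z\le\mathbb E_{\hat p}z^2.$$
By (3.8), $b_J\lesssim\varepsilon L$. For $J=A^c$, write $r_A$ and $b_A$ for these quantities. In this case Proposition 3.3 gives the stronger bound $b_A\lesssim\varepsilon$.

Now (2.2) and (3.10) imply
$$\log r_J-\lambda_J\log r_A=b_J+O(\varepsilon).\tag{3.11}$$
The right-hand side is $O(\varepsilon L)$. By (3.9), the left-hand side belongs to a finite set depending only on $T$ and the family. So it is zero if $\varepsilon_0$ is small enough. Equation (3.11) then gives
$$\log r_J=\lambda_J\log r_A,\qquad b_J\lesssim\varepsilon.\tag{3.12}$$

Let $\pi_J$ be the flat state on the bulk eigenvectors. By Jensen's inequality, its squared fidelity with $\varphi_J$ is at least
$$(1-\tau_J)e^{-b_J}=1-O(\varepsilon).\tag{3.13}$$
Hence $f(\varphi_J)\lesssim\varepsilon$, and (2.3) finishes the proof. ∎

On an edge every set is pinned, and we can also correct all marginals at once.

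**Theorem 3.8.** *Let $R$ be an edge of $\overline\Gamma_n$ that is not of GHZ type. There is a constant $C=C(R)$ such that every pure state $\psi\in\mathcal H$ with $\operatorname{dist}(s(\psi),R)\le\varepsilon$, where $0<\varepsilon\le1/2$, satisfies*
$$f(\psi_i)\le C\varepsilon\quad(i\in[N]),\qquad f(\psi_J)\le C\varepsilon\Big(\|s(\psi)\|+\log\frac1\varepsilon\Big)\quad(J\subset[N]).$$
*For every $T$ there are also $\varepsilon_0,\theta>0$, depending only on $R$ and $T$, such that the following hold if $\|s(\psi)\|\le T$ and $\varepsilon\le\varepsilon_0$.*

1. *$f(\psi_J)\le C\varepsilon$ for all $J$.*
2. *There is a unit vector $\xi\in\mathcal H$ with all marginals flat and $s(\xi)\in R$, such that*
$$\|\psi-\xi\|\le\varepsilon^\theta,\qquad\|s(\psi)-s(\xi)\|\le C\varepsilon\Big(1+\frac{\log\dim\mathcal H}{\log(1/\varepsilon)}\Big).\tag{3.14}$$

*Proof.* Apply Theorem 3.7 to a rigid family with $Z=\mathbb Rv$. Only statement 2 remains, and we keep the notation of the preceding proof.

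By part 3 of Proposition 3.3, $\operatorname{rank}\Pi_i\le e^{m_i+1}$. So the local dimensions of $\varphi$ and the integers $r_J$ range over a finite set depending only on $R$ and $T$. On the unit sphere of the truncated space, consider the real polynomial
$$\Phi(\xi)=\sum_{J\not\ni A}\big\|\xi_J^2-\xi_J/r_J\big\|_2^2.$$
It vanishes exactly when each $\xi_J$ is flat of rank $r_J$. By (3.13), $\|\varphi_J-\pi_J\|_1\lesssim\sqrt\varepsilon$, so $\Phi(\varphi)\lesssim\varepsilon$.

Only finitely many polynomials $\Phi$ occur. Those without a zero have a positive minimum on the sphere, and are excluded by making $\varepsilon_0$ smaller. For each of the others, the Łojasiewicz inequality [11, Corollary 2.6.7] gives $C',\theta'>0$ with
$$\operatorname{dist}(\,\cdot\,,\Phi^{-1}(0))\le C'\Phi^{\theta'}$$
on the sphere. Let $\xi$ be a zero nearest to $\varphi$. With Lemma 3.4, this gives $\|\psi-\xi\|\le\varepsilon^\theta$ for suitable $\theta$ and $\varepsilon_0$.

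By (3.12), $s(\xi)=(\log r_A)\,v/v_A\in R$. By (3.10) and (3.12), $\|s(\varphi)-s(\xi)\|\lesssim\varepsilon$. Adding (3.6) proves (3.14). ∎

If $s(\psi)\in R$, letting $\varepsilon\to0$ shows that all marginals are flat. The excluded ray of $\gamma^{[N]}$ is the exceptional ray of [1, Theorem 4.3], and the other GHZ rays come from fewer parties. So that theorem is the limiting case of Theorem 3.8.

## 3.2 Classical

Let $h(p)=(H(p_I))_{I\subset[n]}$ be the entropy vector of a joint distribution, and let $\overline\Sigma_n$ be the closed cone of these vectors [4]. The role of the GHZ vectors is played by the vectors $\bar\gamma^Q_I=\mathbf 1\{I\cap Q\ne\emptyset\}$, which describe one variable shared by the parties in $Q$. Here the whole outcome can be filtered, so no truncation is needed.

**Theorem 3.9.** *Let $R$ be an edge of $\overline\Sigma_n$ that is not spanned by any $\bar\gamma^Q$. There is $C=C(R)$ such that*
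$$f(p_I)\le C\operatorname{dist}(h(p),R)$$
*for every distribution $p$ on finite alphabets and every $I\subset[n]$.*

*Proof.* Choose $v,P,A,\lambda_I,c_j,\ell$ as in Section 2.2, with $Z=\mathbb Rv$. Let $\varepsilon$ be the distance. For a joint outcome $a$, put $k_I(a)=-\log p_I(a_I)$. Then
$$H(p'_I)=\mathbb E_{p'}k_I-D(p'_I\|p_I),$$
so the proof of Lemma 3.1 gives
$$\mathbb E\,\omega(k_I-\lambda_Ik_A)\lesssim\varepsilon.\tag{3.15}$$

Put $X=k_A/v_A$ and $Y_B=k_B/v_B$ for $B\in P$. For a bit $W$ obtained from $X$, the vector $\chi=h(p)-\sum_w\mathbb P(W=w)h(p^w)$ has coordinates $I(W:a_I)$. If $I$ misses $P$, this coordinate is $O(\varepsilon)$. If $B\in I\cap P$, it lies between $I(W:Y_B)$ and $I(W:X)$. Since $\ell(\bar\gamma^P)>0$, the conclusion of Lemma 3.2 holds again.

Choose $g,m,W$ as in part 1 of Proposition 3.3. By (3.4) and (3.15),
$$\mathbb Eg(X)^2\lesssim\varepsilon+\max_B\mathbb E\min\{(X-Y_B)^2,4\}\lesssim\varepsilon.$$
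Using (3.15) once more, $\mathbb E\min\{(k_I-v_Im)^2,1\}\lesssim\varepsilon$ for all $I$. Lemma 2.3 gives the claim. ∎

# 4 Optimality and the Cost of the Closure

Throughout this section, $R$ is an edge of $\overline\Gamma_n$ that is not of GHZ type. As in [1], we call it *populated* if it contains a nonzero entropy vector.

**Proposition 4.1.** *Let $R$ be populated. For every sufficiently small $\varepsilon>0$ there is a state $\psi$, in a fixed Hilbert space, with $\operatorname{dist}(s(\psi),R)\le\varepsilon$ and $f(\psi_A)\ge\varepsilon/5$.*

*Proof.* Let $0\ne s(\xi)\in R$. All marginals of $\xi$ are flat, and $\xi_A$ has rank $r\ge2$. Flatness implies $k(a)=s(\xi)$ for every label $a$. Take $\psi=\xi[p']$ with
$$p'=\tfrac1r(1+\delta,\,1-\delta,\,1,\dots,1).$$
By (3.1), $\|s(\psi)-s(\xi)\|\le D(p'\|p)\le2\delta^2/r$. For small $\delta$,
$$f(\psi_A)=1-r^{-2}\big(r-2+\sqrt{1+\delta}+\sqrt{1-\delta}\big)^2=\frac{\delta^2}{2r}+O(\delta^4).$$
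Choose $\delta$ so that $2\delta^2/r=\varepsilon$. ∎

This example also shows that distance to the ray cannot be replaced by angle. Tensor powers of $\psi$ keep the same small angle, but $f(\psi_A^{\otimes j})\to1$. To see this, note that for any spectrum, any $r$ and any $w>0$,
$$\sum_{a\le r}\sqrt{p_a/r}\le\mathbb P(|K-\log r|\le w)^{1/2}+2e^{-w/2}.$$
For tensor powers of a non-flat spectrum, the central limit theorem makes the probability tend to zero uniformly in $r$.

Let $\mathsf D(x,\varepsilon)$ be the least dimension of a Hilbert space containing a pure $N$-party state with $\|s(\psi)-x\|\le\varepsilon$. Using mixed $n$-party states instead changes $\log\mathsf D$ by at most a factor of two.

**Corollary 4.2.** *Let $x\in R\setminus\Gamma_n$. There is $c_x>0$ such that, for all sufficiently small $\varepsilon$,*
$$\log\mathsf D(x,\varepsilon)\ge\frac{c_x}{\varepsilon}\log\frac1\varepsilon.$$
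*If $R$ is populated, an upper bound of the same order holds.*

*Proof.* The coordinates of the entropy vector of a state with flat marginals are logarithms of integers. These vectors therefore form a closed discrete set, and $x$ has positive distance from it. Apply (3.14) with $T=\|x\|+1$. The entropy difference in (3.14) stays bounded away from zero as $\varepsilon\to0$, which gives the lower bound.

For the upper bound we use Pippenger's construction [2]. Write $x=a\,s(\xi)$ with $a>0$. Give each party of $\xi^{\otimes j}$ one extra orthogonal level $\perp$, and put
$$\psi=\sqrt{a/j}\;\xi^{\otimes j}+\sqrt{1-a/j}\;|\perp\cdots\perp\rangle.$$
Then $\|s(\psi)-x\|=h_2(a/j)$. For $j=\lceil2aL/\varepsilon\rceil$ and small $\varepsilon$, this is at most $\varepsilon$. The logarithm of the dimension is at most a constant times $j$. ∎

**Example.** For $n=3$, take the edge spanned by $v=(1,1,1,2,2,2,1)$, which is the ray studied in [3]. By flatness, its nonzero entropy vectors are the points $v\log r$ for which there is a four-party absolutely maximally entangled state of local dimension $r$. There is none for $r=2$ [12], and there is one for every $r\ge3$, the last case $r=6$ being settled in [13]. Approximating any other nonzero point of this ray, such as $v\log2$, therefore takes dimension $\exp\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.

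# 5 Summary and Open Questions

For edges that are not of GHZ type, we have answered the stability question of [1]:

- States whose entropy vectors approach a point of the edge have marginals that approach flatness, uniformly in the dimension.
- Near a fixed point of the edge, the infidelity is at most linear in the entropic distance. This rate is optimal on populated edges.
- Such states approach exact realizations of the edge. On populated edges, dilution is optimal in logarithmic dimension, up to a constant factor, for reaching the remaining points.

The following questions remain open.

- Is the factor $t+\log(1/\varepsilon)$ in Theorem 3.7(b) needed for composite quantum marginals when $t$ is unbounded? It is absent for single parties and for classical distributions.
- How do $\varepsilon_0$ and $\theta$ in Theorem 3.8 depend on $T$? The proof gives no explicit values.
- Does flatness hold on all non-GHZ extremal rays, including those that are not edges? Theorem 3.7 covers only marginals pinned by a rigid family.
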